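\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\nx}{\operatorname{next}}

\title{\textbf{A Phase Transition for Core Stability\\ in Random General Matching Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the general matching games of Garrido-Lucero and Laraki, doctors care about their colleagues and each hospital plays a strategic game with its team. The core of such a market can be empty. We ask how often this happens in large markets with independent random payoffs, finitely many pure strategies, bounded quotas of at least two, and $\rho>1$ doctors per seat, where every full team is acceptable and hospitals prefer to be full. We prove that there is exactly one ratio $\rho_c$ at which the probability that a core stable and renegotiation proof allocation exists tends to zero. Above $\rho_c$, we compute its limit in closed form. Below $\rho_c$, stability comes back: the probability stays bounded away from zero and one and, for fixed $\rho$, it is arbitrarily close to one when all quotas are large enough. For teams of two doctors, $\rho_c\approx1.874$.
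\end{abstract}

\section{Introduction}

Stable matching is the standard model for assigning doctors to hospitals, students to schools, and workers to firms. Gale and Shapley \cite{GS} proved that a stable assignment exists when applicants only care about the institution they join and institutions rank applicants one by one. In many applications, however, people also care about who they work with, and institutions evaluate whole teams.

Existence does not survive these \textit{peer effects}. It already fails for teams of three agents \cite{Alkan}, where deciding it is NP-complete \cite{NH}. Dutta and Mass\'o \cite{DM} and Pycia \cite{Pycia} recovered existence by restricting preferences, and Echenique and Yenmez \cite{EY} gave a procedure that finds the stable matchings when there are any. Other positive results concern markets with a continuum of agents \cite{CKK,GK}.

Garrido-Lucero and Laraki \cite{GL1} introduced \textit{matching games}, in which partners obtain their payoffs by playing a game, and refined stability by \textit{renegotiation proofness}. Their \textit{general matching games} \cite{GL2} let payoffs depend on the identities and strategies of all colleagues. They studied existence in two submodels: additive separable markets, which have no peer effects, and roommates, where hospitals play no role. The general model was left open, and they proposed its simplest case, triplets made of two doctors and a hospital, for future work.

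Since existence can fail, it is natural to ask whether it fails in a \textit{typical} market. Random marriage markets were studied by Knuth \cite{Knuth} and Pittel \cite{Pittel89}. Ashlagi, Kanoria, and Leshno \cite{AKL} showed how strongly they react to an imbalance between the sides, and Pittel \cite{Pittel19} computed the expected number of stable matchings under imbalance. Random markets with couples have stable matchings when couples are rare \cite{KPR,ABH}, but can fail to have one with constant probability when their number is linear \cite{ABH}. For random roommates, the expected number of stable matchings tends to $e^{1/2}$ \cite{Pittel93}, and yet Chin and Michelen \cite{CM} recently proved that typically there is none. For larger coalitions, there are simulations of the core of random hedonic games \cite{CEK}, results on deviations by single agents \cite{BK}, and bounds on the expected number of stable matchings under cyclic preferences \cite{Pittel20}. These works do not give the probability that a one-to-many market has a non-empty core when everybody is subject to peer effects.
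\medskip

\noindent\textbf{Contributions}. We study this probability for general matching games with independent random payoffs and finitely many pure strategies. Quotas are bounded and at least two, every full team is acceptable, hospitals prefer to be full, and there are $\rho>1$ doctors per seat. The answer is governed by
$$R=(2\bar q-1)\,\theta,\qquad \theta=1-(\rho-1)\log\frac{\rho}{\rho-1},$$
where $\bar q$ is the mean size of the team of an employed doctor. The number $R$ is the reproduction rate of the chain reaction that starts when a team breaks up.

For $R<1$, the probability that a core stable and renegotiation proof allocation exists converges to
$$e^{(\bar q-1)\theta}\sqrt{\frac{1-R}{1-\theta}}.$$
For $R=1$ it converges to zero. One might expect it to remain zero for $R>1$, where chain reactions can spread through the whole market. We prove that it is instead bounded away from zero, and close to one if $\rho$ is fixed and all quotas are large. Existence is therefore not monotone in the competition for seats. For $R>1$ we obtain bounds rather than the limit, and our proofs do not provide an algorithm.

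Our starting point is an integral formula in the style of Knuth and Pittel. From Chin and Michelen we take the idea of conditioning on one stable allocation and counting its local modifications, which here are branching versions of the rotations of Irving and Leather \cite{IL}. The main new step is to write the second moment in terms of the probability that two simple experiments, one run by the doctors and one by the hospitals, return the same counts. As in a Kac--Rice formula, its value is then read from a Jacobian at a fixed point.
\medskip

\noindent\textbf{Outline}. Section \ref{sec:model} gives the model and the results. Section \ref{sec:first} computes the first moment and deals with renegotiation proofness. Section \ref{sec:rot} studies rotations, and Section \ref{sec:pairs} studies pairs of core stable allocations. Section \ref{sec:proof} proves the main results. Section \ref{sec:concl} concludes.

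\section{Random general matching games}\label{sec:model}

\subsection{Mathematical model}

Let $H$ be a set of $n$ \textbf{hospitals} and $D$ a set of $N$ \textbf{doctors}. Hospital $h$ has a \textbf{quota} $q_h$ in a fixed finite subset of $\{2,3,\dots\}$, and $Q:=\sum_hq_h$ is the number of seats. We let $n\to\infty$ and assume that $N/Q\to\rho\in(1,\infty)$, and that the fraction of hospitals with each quota has a positive limit. We denote by $\hat q$ a random variable with the limiting law of the quota attached to a uniformly random seat, and put $\bar q:=\E\hat q=\lim\sum_hq_h^2/Q$.

Doctors and hospitals have fixed finite sets of pure strategies. As in \cite{GL2}, when a team $I\subseteq D$ works at $h$, each doctor chooses one strategy and $h$ chooses one strategy per doctor. The payoff of $h$ depends on $I$ and on the whole profile. The payoff of $d\in I$ depends on $(I,h)$, on the strategies of all doctors in $I$, and on the strategy that $h$ plays with her. The team is \textbf{full} if $|I|=q_h$, and larger teams are not allowed.

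\begin{definition}\label{def:model}
In a \textbf{random general matching game} $\Gamma_n$, all entries of the payoff tables of full teams are independent, and the entries of a given agent have a common atomless law. Every agent prefers any outcome of a full team to being unmatched. Every hospital prefers any such outcome to any outcome of a smaller team.
\end{definition}

With one strategy per agent, this says that each agent ranks the full teams she can belong to uniformly at random.

\subsection{Core stability and renegotiation proofness}

An \textbf{allocation} assigns disjoint teams to the hospitals and specifies a strategy profile in each team.

\begin{definition}
An allocation is \textbf{core stable} if it is individually rational and there are no hospital $h$, team $I$, and strategy profile that make $h$ and all doctors in $I$ strictly better off. The \textbf{core} is the set of these allocations. A core stable allocation is \textbf{renegotiation proof} if every profitable unilateral change of strategy produces an allocation outside the core.
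\end{definition}

The second notion is that of \cite{GL2}, with core stability in place of pairwise stability.

A \textbf{contract} is a hospital together with a full team and a strategy profile. For large $n$, a hospital that is not full blocks with unmatched doctors. Hence the core stable allocations are the families of $n$ disjoint contracts that no contract blocks.

\begin{example}\label{ex:triangle}
Let $\gamma_1,\gamma_2,\gamma_3$ be the favourite contracts of three hospitals. Suppose that $\gamma_i$ and $\gamma_{i+1}$ (indices modulo $3$) share exactly one doctor $d_i$, that $d_1,d_2,d_3$ are distinct, and that $d_i$ prefers $\gamma_{i+1}$ to $\gamma_i$. If all doctors involved rank these contracts above their other ones, the core is empty. Indeed, an allocation that uses $\gamma_i$ is blocked by $\gamma_{i+1}$, and one that uses none of them is blocked by $\gamma_1$. \qed
\end{example}

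\subsection{The phase transition}

Let $\varphi(\ell):=\int_0^1e^{-\ell x}dx$ and
$$\lambda:=\log\frac{\rho}{\rho-1},\qquad \theta:=1-\frac{\lambda}{e^\lambda-1},\qquad R:=(2\bar q-1)\theta,\qquad \cE:=\frac{e^{(\bar q-1)\theta}}{1-\theta}.$$
We have $\varphi(\lambda)=1/(\rho\lambda)$ and $-\lambda\varphi'(\lambda)/\varphi(\lambda)=\theta$. As $\rho$ increases, $\theta$ decreases strictly from $1$ to $0$. Thus $R=1$ at a unique \textbf{critical ratio} $\rho_c$, and $R<1$ if and only if $\rho>\rho_c$.

Two more constants are needed when $R>1$. Define
$$\omega(v):=\E\Big[\frac{v^{\hat q-1}}{2-v^{\hat q}}\Big],\qquad \psi(v):=\frac{\varphi(2\lambda-\lambda\omega(v))}{\varphi(\lambda)}.$$
Both $\omega$ and $u\mapsto\varphi(2\lambda-\lambda u)/\varphi(\lambda)$ are probability generating functions, with means $2\bar q-1$ and $\theta$. So $\psi$ is a strictly convex generating function with mean $R$ and $\psi(0)>0$. It has a fixed point $v_*<1$ if and only if $R>1$. In that case $v_*$ is unique and $\kappa:=\psi'(v_*)<1$. Finally, let $V_m$ be a sum of $m$ independent copies of $\hat q-1$, and set
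$$A_m:=\E\left[\binom{m+2V_m+1}{m}\theta^m(1-\theta)^{2V_m}\right],\qquad A:=\sum_{m\ge0}A_m.$$
Lemma \ref{lem:close} shows that $A<\infty$ when $R\ne1$. We say that an event holds \textbf{with high probability} (whp) if its probability tends to one.

\begin{theorem}[Phase transition]\label{thm:main}
Let $p_n$ be the probability that the core of $\Gamma_n$ is non-empty. Whp, every core stable allocation of $\Gamma_n$ is renegotiation proof. Moreover:
\begin{enumerate}
\item If $\rho>\rho_c$, then
$$p_n\longrightarrow e^{(\bar q-1)\theta}\sqrt{\frac{1-R}{1-\theta}}.$$
Given that the core is non-empty, its size converges in law to $2^J$, where $J$ is Poisson with mean $-\frac12\log\big((1-R)(1-\theta)\big)$.
\item If $\rho=\rho_c$, then $p_n\to0$.
\item If $1<\rho<\rho_c$, then
$$0<\Big(\frac1{1-\kappa}+\frac{A}{\cE}\Big)^{-1}\le\liminf p_n\le\limsup p_n<1.$$
\end{enumerate}
\end{theorem}

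\begin{corollary}[Large hospitals]\label{cor:large}
For every $\rho>1$ and $\varepsilon>0$ there is $q_0$ such that $\liminf p_n\ge1-\varepsilon$ whenever all quotas are at least $q_0$.
\end{corollary}

\begin{corollary}[Near existence]\label{cor:near}
For every $\rho>1$, whp one can delete $o(n)$ agents from $\Gamma_n$ so that the remaining market has a non-empty core. If $\rho\neq\rho_c$, then $w_n\sqrt n$ deletions suffice whp, for any sequence $w_n\to\infty$.
\end{corollary}

\begin{example}
When all quotas equal $2$, allocations are made of the triplets proposed in \cite{GL2}. Here $R=3\theta$, and Theorem \ref{thm:main} gives the following values.
\begin{center}
\begin{tabular}{l|ccccc}
\toprule
Doctors per seat & $1.1$ & $\rho_c\approx1.874$ & $2$ & $3$ & $5$\\
\midrule
Asymptotic value of $p_n$ & $>0.5$ & $0$ & $\approx0.46$ & $\approx0.88$ & $\approx0.97$\\
\bottomrule
\end{tabular}
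\end{center}
\end{example}

Throughout, $C$ denotes a large constant, independent of $n$, that may change from line to line, and $L:=\log^2n$.

\section{The expected size of the core}\label{sec:first}

Only the order of each agent's payoffs matters, so we replace payoffs by \textbf{losses}, a smaller loss being better. Doctors' losses are uniform on $[0,1]$, and an unmatched doctor has loss $1$. The losses of $h$ are uniform on $[0,M_h]$, where $M_h=\Theta(N^{q_h})$ is its number of contracts. In an allocation, we write $x\in[0,1]^D$ for the doctors' losses, $z_h$ for the loss of $h$, and $s:=\sum_dx_d\ge N-Q$.

It is convenient to work in the \textbf{Poisson market}. There, independently for each hospital $h$ and full team $I$, the loss vectors of the contracts of $(I,h)$ form a Poisson process on $[0,\infty)\times[0,1]^I$ with intensity $\binom N{q_h}^{-1}$. We use the Mecke formula \cite[Chapter 4]{LP}: an expected sum over tuples of distinct points equals the integral, against the intensity, of the expected summand in the process with these points added.

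Let $P_q(x)$ be the sum of $x_{d_1}\cdots x_{d_q}$ over ordered tuples of distinct doctors. By inclusion and exclusion,
\begin{equation}\label{eq:P}
P_q(x)=s^q-\binom q2s^{q-2}\|x\|^2+O(N^{q-2}),
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Along the loss axis of $h$, the contracts that all their doctors prefer to $x$ arrive at rate $\beta_h(x):=P_{q_h}(x)/(N)_{q_h}$, where $(N)_q:=N!/(N-q)!$. Because of the unmatched doctors, $\beta_h(x)\ge1/C$.

For $\ell>0$, let $\Prob_\ell$ be the law under which the matched doctors have independent losses with density proportional to $e^{-\ell x}$ on $[0,1]$.

\begin{lemma}\label{lem:first}
In the Poisson market, the expected number of core stable allocations tends to $\cE$. Normalize their intensity measure to a probability. Then, given the matching, the law of $x$ has bounded density with respect to a mixture of the laws $\Prob_\ell$ in which $\ell\to\lambda$ in probability. Given $x$, the variables $\beta_h(x)z_h$ are independent standard exponentials.
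\end{lemma}

\begin{proof}
There are $(N)_Q/\prod_hq_h!$ matchings. For each of them, the intensity of core stable allocations is $\prod_h\binom N{q_h}^{-1}e^{-\beta_h(x)z_h}\,dx\,dz$, which gives the law of $z$. Integrating over $z$, summing over matchings, and using \eqref{eq:P}, the expected number is
\begin{equation}\label{eq:first}
(N)_Q\int\frac{dx}{\prod_hP_{q_h}(x)}=\int\exp\Big(\frac{\|x\|^2}{s^2}\sum_h\binom{q_h}2+o(1)\Big)\frac{(N)_Q}{s^Q}\,dx,
\end{equation}
where the integral is over the $Q$ matched coordinates. The exponential factor is bounded above and below.

Put $B_j(\ell):=\binom Nj(1-e^{-\ell})^je^{-\ell(N-j)}$. Then $(N-j)B_j$ is the density of the $(j+1)$-th smallest of $N$ standard exponentials. In particular,
\begin{equation}\label{eq:beta}
\int_0^\infty B_j(\ell)\,d\ell=\frac1{N-j}.
\end{equation}
From $s^{-Q}=\int_0^\infty\ell^{Q-1}e^{-\ell s}d\ell/(Q-1)!$ we get
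$$\frac{(N)_Q}{s^Q}\,dx=\int_0^\infty\frac Q\ell\,B_Q(\ell)\,\Prob_\ell(dx)\,d\ell.$$
For $j=Q$, the order statistic tends to $\lambda$ in probability. Its inverse has bounded second moment, since it dominates $1/N$ times a sum of $Q+1$ standard exponentials. So the last measure has total mass tending to $1/((\rho-1)\lambda)=1/(1-\theta)$. When $\ell\to\lambda$, the law of large numbers under $\Prob_\ell$ gives
\begin{equation}\label{eq:lln}
s/N\to\varphi(\lambda),\qquad Q\|x\|^2/s^2\to2\theta.
\end{equation}
Hence the exponential factor in \eqref{eq:first} tends to $e^{(\bar q-1)\theta}$ in probability.
\end{proof}

\begin{proposition}\label{prop:transfer}
$\Gamma_n$ and the Poisson market can be coupled so that whp their cores are in bijection. Whp, every core stable allocation of $\Gamma_n$ is renegotiation proof.
\end{proposition}

\begin{proof}
Call a contract \textit{short} if the hospital's loss is at most $L$. By Lemma \ref{lem:first}, in the Poisson market whp every core stable allocation uses only short contracts.

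The same holds in $\Gamma_n$. Fix an allocation and its losses. Different teams have independent tables, and the losses of $h$ at different profiles are independent. So the probability that $h$ blocks with no other team is at most
$$\min\Big\{e^{-z_h/C},\ \exp\big(-\beta_h(x)z_h+O((z_h+z_h^2)/N^2)\big)\Big\}.$$
The first bound uses one profile per team, and the second uses Bonferroni's inequality over all profiles. The integral of this bound over $z_h\le L$ is at most $(1+O(L^2/N^2))/\beta_h(x)$, and over $z_h>L$ it is at most $Ce^{-L/C}$. Comparing with \eqref{eq:first}, the expected number of core stable allocations with some $z_h>L$ is $O(ne^{-L/C})=o(1)$.

In both markets, a pair $(I,h)$ has exactly one short contract with probability $u+O(u^2)$ and several with probability $O(u^2)$, where $u=L/\binom N{q_h}$. A single short contract has uniformly distributed losses. Since the sum of $u^2$ over all pairs is $O(nL^2/N^2)$, we can couple the markets so that whp they have the same short contracts, at most one per pair. An allocation made of short contracts can only be blocked by a short contract, so the cores correspond. Finally, a change of strategy inside a team replaces its short contract by one that is not short, and so leaves the core.
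\end{proof}

From now on we work in the Poisson market. Choose $\varepsilon_n\to0$, with $\varepsilon_n\ge N^{-1/3}$, so slowly that $|s/N-\varphi(\lambda)|\le\varepsilon_n/2$ whp under the law of Lemma \ref{lem:first}. An allocation is \textbf{regular} if its contracts are short and $|s/N-\varphi(\lambda)|\le\varepsilon_n$. Let $\cN$ be the number of regular core stable allocations. Then $\E\cN\to\cE$, and whp $\cN$ is the size of the core.

\section{Rotations}\label{sec:rot}

The \textbf{planted market} is built as follows. Draw an allocation $\pi$ from the law of Lemma \ref{lem:first}, conditioned to be regular. Then add the Poisson process of contracts, restricted to the region where they do not block $\pi$. Write $\hat\Prob$ and $\hat\E$ for the resulting law and expectation. By the Mecke formula, for $j\ge1$,
\begin{equation}\label{eq:bias}
\Prob(\cN=j)=\frac{\E\cN}{j}\,\hat\Prob(\cN=j),\qquad\text{and so}\qquad\Prob(\cN>0)=\E\cN\cdot\hat\E[1/\cN].
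\end{equation}
The \textbf{distance} between two allocations is the number of hospitals whose contracts differ. Let $\cN_{>K}$ count the regular core stable allocations at distance more than $K$ from $\pi$. The goal of this section is the following result.

\begin{proposition}\label{prop:rot}
Suppose $R\le1$. For each fixed $K$ there is a random variable $J_K$ such that, whp in the planted market,
$$2^{J_K}\le\cN\le2^{J_K}+\cN_{>K}.$$
As $n\to\infty$, $J_K$ converges in law to a Poisson variable of mean $\Lambda_K$. As $K\to\infty$,
$$\Lambda_K\uparrow\Lambda:=\sum_{j\ge1}\frac{R^j+\theta^j}{j}.$$
\end{proposition}

For a matched agent $i$, consider the contracts that are worse for $i$ than $\pi$ and better than $\pi$ for all their other members. Let $\nx(i)$ be the one that $i$ likes best, if there is any. For different agents these contracts lie in disjoint regions, so the variables $\nx(i)$ are independent given $\pi$. Every hospital has a next contract, and whp all next contracts are short.

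Let $\cG$ be the bipartite graph that joins each short contract to its members.

\begin{definition}
Let $\cR$ be a non-empty set of disjoint contracts outside $\pi$, and let $\cR^\circ$ be the set of contracts of $\pi$ that meet them. We call $\cR$ a \textbf{rotation} if:
\begin{enumerate}
\item the graph formed by $\cR\cup\cR^\circ$ and their members is connected and has exactly one cycle;
\item each contract of $\cR^\circ$ has exactly one member who is better off in a contract of $\cR$, its \textbf{leaver}, the other members being \textbf{abandoned};
\item $\cR$ consists of the contracts $\nx(i)$ of those abandoned agents who have one.
\end{enumerate}
Its \textbf{size} is its number of hospitals. We let $J_K$ be the number of rotations of size at most $K$.
\end{definition}

Applying a rotation means replacing $\cR^\circ$ by $\cR$, which gives an allocation. Every contract in $\cR\cup\cR^\circ$ has one parent: the parent of $\nx(i)$ is the old contract of $i$, and the parent of an old contract is the new contract of its leaver. The unique cycle is the cycle of this parent map, and all other contracts descend from it. Hence \textit{a rotation is determined by its cycle}.

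\begin{proof}[Proof of Proposition \ref{prop:rot}]
We split the proof into four steps.
\medskip

\noindent\textbf{1. Sparsity.} For each fixed bound on the number of vertices, whp no connected subgraph of $\cG$ within this bound has two independent cycles. To see this, shrink each contract of $\pi$, with its members, to one vertex. Consider a configuration with $j$ other contracts, $v$ vertices representing teams or unmatched doctors, and $i$ incidences. Its expected number of copies is $O(L^jn^{v+j-i})$, which tends to zero when $i>v+j$.

In particular, distinct rotations of size at most $K$ are disjoint, and no other short contract has two members in their union.
\medskip

\noindent\textbf{2. Rotations give core stable allocations.} Apply any set of rotations of size at most $K$, and suppose that a contract $\gamma$ blocks the result. Then $\gamma$ is short. It is not in $\pi$, since each removed contract has a leaver. As $\gamma$ does not block $\pi$, some member $i$ prefers $\pi$ to $\gamma$, and $i$ must be abandoned. By sparsity the other members of $\gamma$ are unaffected by the rotations, so they prefer $\gamma$ to $\pi$. Then $\nx(i)$ exists and is at least as good for $i$ as $\gamma$, a contradiction.

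Step 4 shows that $J_K$ is bounded in probability, so whp all these allocations are regular. Thus $\cN\ge2^{J_K}$.
\medskip

\noindent\textbf{3. Nearby core stable allocations come from rotations.} Let $\pi'$ be regular, core stable, and at distance at most $K$ from $\pi$. Form a multigraph whose vertices are the contracts in exactly one of $\pi,\pi'$, and whose edges are the agents who belong to two of these contracts. Direct each edge towards the contract that the agent prefers. Since no contract blocks the other allocation, every vertex has an outgoing edge. By sparsity, each component then has exactly one cycle and every vertex has exactly one outgoing edge.

Thus each old contract has exactly one member who gains, and each new contract has exactly one member who loses. Suppose an agent $i$ who loses has a next contract but does not hold it in $\pi'$. Then she prefers $\nx(i)$ to $\pi'$. By sparsity, its other members have the same outcome in $\pi$ and $\pi'$, so it blocks $\pi'$. This is impossible, so every component is a rotation. Thus $\cN\le2^{J_K}+\cN_{>K}$.
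\medskip

\noindent\textbf{4. Counting rotations.} Condition on $\pi$. By Lemma \ref{lem:first}, we may assume the following convergence of empirical laws and their means. Among the teams with a given quota, $\beta_hz_h$ is asymptotically a standard exponential, the doctors' losses have law $\Prob_\lambda$, and all these variables are independent.

The contracts that define $\nx(d)$ arrive along the loss axis of doctor $d$ at rate $(1+o(1))\sum_hq_h\beta_hz_h/s\to\lambda$. Up to factors $1+o(1)$, we obtain these rules:
\begin{itemize}
\item $\nx(d)$ exists with probability $1-e^{-\lambda(1-x_d)}$, and then recruits hospital $h$ with probability $q_h\beta_hz_h/Q$;
\item each vacant seat of a next contract recruits doctor $d'$ with probability $x_{d'}/s$.
\end{itemize}
Following abandoned agents to their next contracts, and recruited agents to their old teams, gives a branching process in the limit. In it, an abandoned doctor has a next contract with probability
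$$\frac1{\varphi(\lambda)}\int_0^1e^{-\lambda x}\big(1-e^{-\lambda(1-x)}\big)dx=\theta,$$
and a recruited doctor is matched in $\pi$ with probability $1-e^{-\lambda}/\varphi(\lambda)=\theta$. Call the doctor \textit{active} in these two cases.

An active doctor leads to a contract whose quota has the law of $\hat q$. Through it she reaches $\hat q-1$ doctors directly, and $\hat q$ more through the other contract of its hospital. So she has on average $(2\bar q-1)\theta=R$ active children, and with positive probability none. As $R\le1$, the process dies out almost surely.

Now fix the shape of a rotation, including its quotas and the roles of its agents. A placement of this shape on distinct teams and unmatched doctors is a rotation with probability equal to the product of the above probabilities over its abandoned agents. Each team and each unmatched doctor in the placement is recruited exactly once. The sum over placements therefore factorizes into empirical averages, with an error $O(L^C/n)$ from repetitions. It converges to the weight that the branching rules give to the shape.

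The same factorization holds for several disjoint placements. Distinct rotations that overlap have different cycles, so they contribute $o(1)$ by the count in Step 1. Hence the factorial moments of $J_K$ converge to the powers of a constant $\Lambda_K$, which gives the Poisson limit.

As $K\to\infty$, the trees hanging from a given cycle have total weight one, because the branching process dies out. It remains to add up the weights of the cycles. A cycle with $j$ doctors has $j$ possible starting doctors, and the starting doctor is either a leaver or abandoned. Each step to the following doctor uses one contract, with weight $(\bar q-1)\theta$, or two contracts, with weight $\bar q\theta$. Old and new contracts alternate, so the number of one-contract steps is even. The total weight is
$$\frac2j\cdot\frac{(\bar q\theta+(\bar q-1)\theta)^j+(\bar q\theta-(\bar q-1)\theta)^j}{2}=\frac{R^j+\theta^j}j.\qedhere$$
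\end{proof}

\section{Pairs of core stable allocations}\label{sec:pairs}

Let $\Pi_m$ be the expected number of ordered pairs $(\pi,\pi')$ of regular core stable allocations at distance $m$ in the Poisson market. Then
\begin{equation}\label{eq:second}
\E\cN^2=\sum_{m\ge0}\Pi_m,\qquad \hat\E\,\cN_{>K}=\frac1{\E\cN}\sum_{m>K}\Pi_m.
\end{equation}

\subsection{An integral formula}

Let $x,y$ be the doctors' losses in $\pi,\pi'$, with sums $s,s'$. Almost surely, each doctor is in one of six classes:
$$x_d=y_d<1,\quad y_d<x_d<1,\quad y_d<x_d=1,\quad x_d<y_d<1,\quad x_d<y_d=1,\quad x_d=y_d=1.$$
The first class consists of the doctors who keep their contract. Let $\mathfrak m$ be the measure on pairs $(x,y)$ that is, for each assignment of classes, the Lebesgue measure in the free coordinates. Put
$$a:=\sum_d\min(x_d,y_d),\qquad b:=s-a,\qquad c:=s'-a,\qquad(t_0,\dots,t_4):=(a,a,a,b,c).$$
Let $k=(k_0,\dots,k_4)$ count the doctors with, respectively,
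$$x_d=y_d<1,\qquad y_d<x_d,\qquad x_d<y_d,\qquad y_d<x_d<1,\qquad x_d<y_d<1.$$

Number the seats of each hospital. A \textbf{labelling} gives each hospital one of three statuses and labels its seats accordingly:
\begin{itemize}
\item \textit{indifferent}: it has one contract, whose seats have label $0$;
\item \textit{prefers $\pi$}: its seats in $\pi$ have labels in $\{2,3\}$, its seats in $\pi'$ have labels in $\{1,4\}$, and some label is $3$;
\item \textit{prefers $\pi'$}: the same, except that some label is $4$.
\end{itemize}
A seat with label $j$ is to be filled by a doctor counted in $k_j$. The required label $3$ or $4$ says exactly that the contract the hospital prefers does not block the other allocation. Let $Z_j$ be the number of labels $j$. The seats can be filled if and only if $Z=k$, and then in $\prod_jk_j!$ ways.

Consider a hospital with quota $q$ and losses $z\le z'$ in $\pi,\pi'$. None of its other contracts blocks either allocation with probability
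$$\exp\Big(-\frac{zU+(z'-z)P_q(y)}{(N)_q}\Big),\qquad U:=P_q(x)+P_q(y)-P_q(x\wedge y).$$
With numbered seats, each contract carries a factor $1/(N)_q$. Integrating over the hospital's losses, the three statuses receive the weights
$$\frac1U,\qquad\frac1{UP_q(y)},\qquad\frac1{UP_q(x)}.$$
We simplify them by replacing $P_q(x),P_q(y),P_q(x\wedge y)$ with $s^q,s'^q,a^q$, so that $U$ becomes $U_h:=s^{q_h}+s'^{q_h}-a^{q_h}$. Let $W$ be the product of the simplified weights, and let $\chi W$ be the product of the exact ones. The Mecke formula gives
\begin{equation}\label{eq:pairs}
\Pi_m\le\int\sum_{\text{labellings}}\mathbf 1\{Z=k\}\;\chi\,W\prod_jk_j!\;d\mathfrak m.
\end{equation}
Here the labellings have $m$ hospitals that are not indifferent, and the integral is restricted to $s/N$ and $s'/N$ within $\varepsilon_n$ of $\varphi(\lambda)$. By \eqref{eq:P}, $\chi$ is bounded, and
\begin{equation}\label{eq:chi}
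\log\chi=\sum_h\binom{q_h}2\left[\frac{s^{q_h-2}\|x\|^2+s'^{q_h-2}\|y\|^2-a^{q_h-2}\|x\wedge y\|^2}{U_h}+\iota_h\right]+o(1),
\end{equation}
where $\iota_h$ is $0$, $\|y\|^2/s'^2$, or $\|x\|^2/s^2$, according to the status of $h$.

\subsection{Close pairs}

\begin{lemma}\label{lem:close}
For each fixed $m$, $\limsup\Pi_m\le\cE A_m$. If $R\ne1$, then $A<\infty$, and there are $\delta,C>0$ such that $\Pi_m\le Ce^{-m/C}$ for all $m\le\delta n$ and all large $n$.
\end{lemma}

\begin{proof}
The case $m=0$ is Lemma \ref{lem:first}. Let $1\le m\le\delta n$ with $\delta$ small. Put $\zeta:=m/N+o(1)$, where the $o(1)$ is independent of $m$ and dominates $\varepsilon_n$ and the errors in $N/Q$ and in the quota frequencies.

Write $p:=k_3$ and $r:=k_4$. The two classes of doctors who are matched in only one allocation have the same size $w$. Thus $k_1=p+w$, $k_2=r+w$, and $k_0+p+r+w=Q$. The hospitals that change contract have $p+r+w=O(m)$ seats, and $b,c=O(m)$. With $\sigma:=a+b+c=\sum_d\max(x_d,y_d)$, we have $U_h=\sigma^{q_h}(1+O(m^2/N^2))$, so
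$$W=\sigma^{-(Q+w+p+r)}e^{O(m\zeta)}.$$

Next we count labellings. Write $p+r=m+i$, where $i\ge0$. First choose one required label at each of the $m$ hospitals, say $p_0$ labels $3$ and $r_0$ labels $4$. The quotas of these hospitals must add up to $m+w+i$, so there are at most
$$e^{O(m\zeta)}\,\frac{Q^m}{p_0!\,r_0!}\,\Prob(V_m=w+i)$$
choices. The other $i$ labels $3$ or $4$ can be placed in at most $(Cm)^i/i!$ ways. Also $p!r!/(p_0!r_0!)\le(Cm)^i$, and $p_0$ takes at most $i+1$ values. The number of labellings is therefore at most
$$e^{O(m\zeta)}\,\frac{Q^{p+r}}{p!\,r!}\,G_{i,w},\qquad G_{i,w}:=\Prob(V_m=w+i)\frac{(Cm^2/N)^i}{i!}.$$

There are $N!/(k_0!\,p!\,r!\,w!^2(N-Q-w)!)$ assignments of classes. So, leaving $\chi$ aside, the contribution of $(p,r,w)$ to \eqref{eq:pairs} is at most
\begin{equation}\label{eq:term}
e^{O(m\zeta)}\,G_{i,w}\binom{p+w}w\binom{r+w}w\binom N{Q+w}\int\Big(\frac Q\sigma\Big)^{p+r}\frac{(Q+w)!}{\sigma^{Q+w}}\,d\mathfrak m,
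\end{equation}
where the integral is over one assignment.

Write $(Q+w)!/\sigma^{Q+w}=\sigma\int_0^\infty\ell^{Q+w}e^{-\ell\sigma}d\ell$. Since $\sigma=N\varphi(\lambda)e^{O(\zeta)}$, Chebyshev's inequality lets us restrict to $|\ell-\lambda|\le C\zeta$ at the cost of a factor $e^{O(\zeta)}$. On this range we replace $Q/\sigma$ by $\ell$, and the leading factor $\sigma$ by $N\varphi(\lambda)$. We then drop the restriction on $s,s'$, and the integral of $e^{-\ell\sigma}$ factorizes over doctors.

Put $g:=1-e^{-\ell}$ and $\theta_\ell:=1-\ell e^{-\ell}/g$. A doctor who keeps her contract contributes $g/\ell$. Each of the $p+r$ doctors with two contracts contributes $\int_0^1xe^{-\ell x}dx=\theta_\ell g/\ell^2$. Every other doctor contributes $e^{-\ell}$. Hence
$$\binom N{Q+w}\ell^{Q+w+p+r}\int e^{-\ell\sigma}d\mathfrak m=B_{Q+w}(\ell)\,\theta_\ell^{\,p+r}(1-\theta_\ell)^{2w}.$$
Replace $\theta_\ell$ by $\theta$ and integrate using \eqref{eq:beta}. As $N\varphi(\lambda)/(N-Q-w)=e^{O(\zeta)}/(1-\theta)$, the expression \eqref{eq:term} is at most
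$$\frac{e^{O(m\zeta)}}{1-\theta}\,G_{i,w}\binom{p+w}w\binom{r+w}w\theta^{m+i}(1-\theta)^{2w}.$$

Summing the two binomial coefficients over $p+r=m+i$ gives $\binom{m+i+2w+1}{m+i}$. With $w=V_m-i$, this is at most $C^i\binom{m+2V_m+1}m$. The sum over $i$ then costs only a factor $e^{O(m^2/N)}$. Since $\chi$ is bounded, we get
\begin{equation}\label{eq:close}
\Pi_m\le Ce^{Cm\zeta}A_m.
\end{equation}
For fixed $m$, all but boundedly many doctors have $x_d=y_d$, and their losses have law $\Prob_\ell$ in the factorized integral. By \eqref{eq:lln} and \eqref{eq:chi}, $\chi\to e^{(\bar q-1)\theta}$ in probability. The same computation thus gives $\limsup\Pi_m\le\cE A_m$.

Finally, $(1-\theta)^2A_m$ is the probability that $2V_m+2$ independent geometric variables of mean $\theta/(1-\theta)$ add up to $m$. Apart from two terms, this sum consists of $m$ independent identically distributed blocks with finite exponential moments near zero. Their mean is $2(\bar q-1)\theta/(1-\theta)$, which equals $1$ only if $R=1$. For $R\ne1$, Chernoff's bound gives $A_m\le Ce^{-m/C}$. We conclude by taking $\delta$ small in \eqref{eq:close}.
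\end{proof}

\subsection{Distant pairs}

We use the lattice local limit theorem in the following form (see \cite{BR}). Consider $\Theta(N)$ independent vectors in $\mathbb Z^d$. Suppose that their supports come from a fixed finite list of finite sets, that each set is used $\Theta(N)$ times, and that all atoms have mass bounded below. Suppose also that the differences within the supports generate a lattice of finite index $\Delta$. Then, uniformly on the relevant coset, the mass function of the sum is $\Delta$ times the Gaussian density with the same mean and covariance, up to $o(N^{-d/2})$. In particular, it is $O(N^{-d/2})$.

\begin{lemma}\label{lem:far}
Fix $\delta>0$. If $R\le1$, then $\sum_{m>\delta n}\Pi_m\to0$. If $R>1$, then
$$\limsup\sum_{m>\delta n}\Pi_m\le\frac{\cE^2}{1-\kappa}.$$
\end{lemma}

\begin{proof}
We split the proof into five steps.
\medskip

\noindent\textbf{1. Discarding the boundary.} The integrand of \eqref{eq:pairs} is at most $C^N$. Indeed, there are at most $C^N$ labellings, $\prod_jk_j!\le N^{\sum_jk_j}$, and $W\le(C/N)^{\sum_jk_j}$.

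Let $\eta>0$. At least $j:=\lceil\delta n\rceil$ doctors have $x_d\ne y_d$, so the region $b+c\le3\eta N$ has measure at most $6^N(3\eta N)^j/j!$. Likewise, the region $a\le\eta N$ has measure at most $6^N(\eta N)^Q/Q!$. For small fixed $\eta$, both regions contribute $o(1)$. Since $|b-c|\le2\varepsilon_nN$, we may assume $a,b,c\ge\eta N$. We now drop the condition on $m$.
\medskip

\noindent\textbf{2. Two experiments.} Given $(a,b,c)$, the numbers $W\prod_jt_j^{Z_j}$ form a probability distribution on labellings, under which hospitals are independent. Indeed, the three statuses of a hospital with quota $q$ get the total masses
$$\frac{a^q}{U_h},\qquad\frac{s^q-a^q}{U_h},\qquad\frac{s'^q-a^q}{U_h},$$
which add up to one. We call this the \textbf{hospitals' experiment}.

The \textbf{doctors' experiment} depends on rates $\alpha=(\alpha_0,\dots,\alpha_4)$. Each doctor independently runs three exponential clocks with rates $\alpha_0,\alpha_1,\alpha_2$. Let $u$ be the time of the first ring.
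\begin{itemize}
\item If clock $0$ rings, then $x_d=y_d=u$.
\item If clock $1$ rings, then $y_d=u$ and $x_d-u$ is exponential with rate $\alpha_3$.
\item If clock $2$ rings, then $x_d=u$ and $y_d-u$ is exponential with rate $\alpha_4$.
\end{itemize}
Values above $1$ are replaced by $1$. The density of $(x,y)$ with respect to $\mathfrak m$ is $\prod_j\alpha_j^{k_j}e^{-\alpha_jt_j}$.

Let $\E_\alpha$ refer to running the doctors' experiment and then the hospitals' experiment with the resulting $(a,b,c)$. Since $k_j!/t_j^{k_j}=t_j\int_0^\infty\alpha_j^{k_j}e^{-\alpha_jt_j}d\alpha_j$, the bound \eqref{eq:pairs} becomes
\begin{equation}\label{eq:KR}
\int\E_\alpha\big[\chi\,a^3bc\;\mathbf 1\{Z=k\}\big]\,d\alpha,
\end{equation}
with the restrictions on $a,b,c,s,s'$ understood. As $k_j\le N$ and $t_j\ge\eta N$, restricting to $\alpha\in[0,2/\eta]^5$ changes \eqref{eq:KR} by a factor $1+o(1)$.
\medskip

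\noindent\textbf{3. The fixed point equation.} Let $\tau(\alpha):=\E_\alpha(a,b,c)/N$. An expected number of rings is the rate times the expected running time, so $\E_\alpha k_j=\alpha_j\E_\alpha t_j$.

In the hospitals' experiment, read label $0$ as label $2$. Adding the masses of the statuses shows that the labels in $\pi$ are then independent, equal to $2$ with probability $a/s$ and to $3$ with probability $b/s$. The symmetric statement holds for $\pi'$. Hence the mean of $Z_j$ is $t_jF_j$, where
$$F_3=\frac Qs,\qquad F_4=\frac Q{s'},\qquad F_0=\sum_h\frac{q_ha^{q_h-1}}{U_h},\qquad F_2=F_3-F_0,\qquad F_1=F_4-F_0.$$
We regard these as a function $F^{(n)}$ of $(a,b,c)/N$. It converges to a limit $F$, together with its derivatives, uniformly on compact subsets of $(0,\infty)^3$.

By Hoeffding's inequality, the probability that $(k,a,b,c)$ deviates from its mean by $\varepsilon N$ is exponentially small, and the same holds for $Z$ and its conditional mean. By compactness, up to an exponentially small error, \eqref{eq:KR} comes from an arbitrarily small neighbourhood of the solutions of
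$$\alpha=F(\tau(\alpha)),\qquad\tau(\alpha)=\varphi(\lambda)\,(v,1-v,1-v)\ \text{ for some }0<v<1.$$
At such a solution, $\alpha_3=\alpha_4=\lambda$, $\alpha_0=\lambda\omega(v)$, and $\alpha_1=\alpha_2=\lambda-\lambda\omega(v)$. The first coordinate of $\tau(\alpha)$ is $\varphi(\alpha_0+\alpha_1+\alpha_2)$, so
$$v=\psi(v).$$
If $R\le1$ there is no solution, which proves the first claim. If $R>1$ there is exactly one, $\alpha^*$, given by $v=v_*$, and all its coordinates are positive.
\medskip

\noindent\textbf{4. The Jacobian.} Write $\tau\circ F$ in the coordinates $(s,s',a)/N$. The rates given by $F$ satisfy $\alpha_0+\alpha_2=\alpha_3$, so $x_d$ is an exponential variable of rate $\alpha_3$, capped at $1$. The first coordinate is therefore mapped by $u\mapsto\varphi(1/(\rho u))$, whose derivative at $\varphi(\lambda)$ is $\theta$. The same holds for the second coordinate. When these two are fixed at $\varphi(\lambda)$, the third is mapped by $v\varphi(\lambda)\mapsto\psi(v)\varphi(\lambda)$.

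The derivative of $\tau\circ F$ at the fixed point is thus triangular, with diagonal $(\theta,\theta,\kappa)$. By Sylvester's determinant identity,
\begin{equation}\label{eq:det}
\det(I_5-DF\,D\tau)=\det(I_3-D\tau\,DF)=(1-\theta)^2(1-\kappa)\ne0.
\end{equation}
By the implicit function theorem, $F^{(n)}\circ\tau$ has a fixed point $\alpha^{(n)}\to\alpha^*$. Let $t_j^*:=\E_{\alpha^*}t_j/N$ and $\mathbf M:=\operatorname{diag}(t^*)(I_5-DF\,D\tau)$.
\medskip

\noindent\textbf{5. The integral near the fixed point.} Put $\alpha=\alpha^{(n)}+\xi/\sqrt N$, with $\alpha$ in a small neighbourhood of $\alpha^*$. The event $Z=k$ consists of two conditions on the doctors,
\begin{equation}\label{eq:two}
k_0+k_2+k_3=Q,\qquad k_0+k_1+k_4=Q,
\end{equation}
and three conditions on the hospitals, $(Z_0,Z_3,Z_4)=(k_0,k_3,k_4)$. The local limit theorem applies to $k$, with lattice $\mathbb Z^5$. It also applies to $(Z_0,Z_3,Z_4)$, with lattice $\Delta\mathbb Z\times\mathbb Z^2$, where $\Delta$ is the greatest common divisor of the quotas. So \eqref{eq:two} has probability $O(N^{-1})$, and the other conditions have conditional probability $O(N^{-3/2})$.

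By \eqref{eq:det}, if $Z=k$, then one of the two experiments deviates from its mean by at least $|\xi|\sqrt N/C$. Split the doctors, and the hospitals of each quota, into two halves. One half must account for half of the deviation, which has probability at most $Ce^{-|\xi|^2/C}$. The other half still gives the local bound above. Hence
\begin{equation}\label{eq:dom}
\E_\alpha\mathbf 1\{Z=k\}\le CN^{-5/2}e^{-|\xi|^2/C}.
\end{equation}

Now fix $\xi$ and drop the restriction on $s,s'$. By the central limit theorem for the two experiments, $(k-Z)/\sqrt N$ converges to a Gaussian vector with mean $\mathbf M\xi$ and a covariance that does not depend on $\xi$. This covariance is non-singular: the doctors' noise is non-singular in the two directions \eqref{eq:two}, and the hospitals add independent noise in the other three. Let $\Phi$ be the centred Gaussian density with this covariance. We claim that
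$$N^{5/2}\,\E_\alpha\mathbf 1\{Z=k\}\longrightarrow\Phi(\mathbf M\xi).$$
To see this, sum over the values of $k$ that satisfy \eqref{eq:two} and $\Delta\mid k_0$. Use the local limit theorem for $k$. Given the classes the doctors are independent, so the central limit theorem applies to $(a,b,c)$ given $k$. Then use the local limit theorem for $(Z_0,Z_3,Z_4)$. Its factor $\Delta$ compensates for the spacing of $k_0$, and we obtain a Riemann sum for the density at zero of the Gaussian limit. The tails of the sum are negligible by the halving argument.

It remains to bound $\chi$. Outside an event of probability $o(N^{-5/2})$, all the empirical averages in \eqref{eq:chi} are within $o(1)$ of their limits. Both $x$ and $y$ then satisfy \eqref{eq:lln}, and a fraction $(2-2v_*^q)/(2-v_*^q)+o(1)$ of the hospitals with quota $q$ are not indifferent. Dropping the negative term in \eqref{eq:chi},
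$$\log\chi\le\frac{2\theta}Q\sum_h\binom{q_h}2\frac{2+(2-2v_*^{q_h})}{2-v_*^{q_h}}+o(1)=2(\bar q-1)\theta+o(1).$$
By \eqref{eq:dom} and dominated convergence, the upper limit of \eqref{eq:KR} is at most
$$e^{2(\bar q-1)\theta}\prod_jt_j^*\int_{\mathbb R^5}\Phi(\mathbf M\xi)\,d\xi=\frac{e^{2(\bar q-1)\theta}}{(1-\theta)^2(1-\kappa)}=\frac{\cE^2}{1-\kappa}.\qedhere$$
\end{proof}

\section{Existence of core stable allocations}\label{sec:proof}

We need one last lemma, which is a random version of Example \ref{ex:triangle}.

\begin{lemma}\label{lem:empty}
For every $\rho>1$, $\limsup p_n<1$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. In the Poisson market, a \textit{triangle} is a triple of favourite contracts of hospitals that overlap and are ranked cyclically as in Example \ref{ex:triangle}, and in which all doctors' losses are at most $\varepsilon$. The favourite teams are independent and uniform, and three of them overlap in this way with probability $\Theta(n^{-3})$. So the number $T$ of triangles satisfies $\E T\to\nu$ and $\E T(T-1)\to\nu^2$, where $\nu>0$ and $\nu\to0$ as $\varepsilon\to0$.

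Condition on a given triangle. Without its three contracts, the market is again a Poisson market, up to a shift of three hospitals' losses. A core stable allocation uses at most one of the three contracts.

If it uses none, it is core stable in the market without them, and some doctor of $\gamma_1$ has loss at most $\varepsilon$. If it uses $\gamma_i$, then some doctor of $\gamma_{i+1}$ other than $d_i$ has loss at most $\varepsilon$, and the rest of the allocation is core stable once the members of $\gamma_i$ are deleted as well. By Lemma \ref{lem:first}, applied to these four markets, the conditional probability of a non-empty core is at most $C\varepsilon+o(1)$. Therefore
$$1-p_n\ge\E[T\,\mathbf 1\{\text{empty core}\}]-\E T(T-1)-o(1)\ge\nu(1-C\varepsilon-\nu)-o(1).$$
The limit on the right is positive for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
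Proposition \ref{prop:transfer} gives renegotiation proofness and $p_n=\Prob(\cN>0)+o(1)$.
\medskip

\noindent\textbf{1.} Suppose $R<1$. By \eqref{eq:second} and Lemmas \ref{lem:close} and \ref{lem:far}, $\hat\E\,\cN_{>K}\le Ce^{-K/C}+o(1)$. Letting $K\to\infty$ in Proposition \ref{prop:rot}, $\log_2\cN$ converges in the planted market to a Poisson variable of mean $\Lambda=-\log((1-R)(1-\theta))$. By \eqref{eq:bias},
$$p_n\to\cE e^{-\Lambda/2},\qquad\Prob(\cN=2^j)\to\cE e^{-\Lambda}\frac{(\Lambda/2)^j}{j!}.$$
These are the two stated limits.
\medskip

\noindent\textbf{2.} Suppose $R=1$. By \eqref{eq:bias} and Proposition \ref{prop:rot}, $\limsup p_n\le\cE e^{-\Lambda_K/2}$ for every $K$. Since $\Lambda_K\to\infty$, we get $p_n\to0$.
\medskip

\noindent\textbf{3.} Suppose $R>1$. Lemmas \ref{lem:close} and \ref{lem:far} give $\limsup\E\cN^2\le\cE A+\cE^2/(1-\kappa)$. The lower bound follows from $\Prob(\cN>0)\ge(\E\cN)^2/\E\cN^2$. The upper bound is Lemma \ref{lem:empty}.
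\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:large}]
Fix $\rho$, and hence $\theta$, and let the smallest quota $q_0$ tend to infinity. Then $R$ and $\cE$ tend to infinity. The functions $\omega$ and $\omega'$ tend to zero uniformly on compact subsets of $[0,1)$. Thus $v_*\to\varphi(2\lambda)/\varphi(\lambda)<1$ and $\kappa\to0$. Using $\binom{m+2V+1}m(\theta/2)^m\le(1-\theta/2)^{-2V-2}$, we obtain
$$A_m\le4\left[2\Big(\frac{1-\theta}{1-\theta/2}\Big)^{2(q_0-1)}\right]^m,$$
so $A$ stays bounded. The lower bound in part 3 of Theorem \ref{thm:main} therefore tends to one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:near}]
Suppose $\rho\ne\rho_c$, so that $\liminf p_n>0$. Group the payoff tables by hospital into $n$ independent blocks. By the bounded differences inequality \cite{McD}, whp a market with a non-empty core can be reached by changing at most $\sqrt{w_nn}$ blocks. Take a core stable allocation of that market, and delete the changed hospitals and their doctors. What remains is core stable for the original payoffs, and $O(\sqrt{w_nn})$ agents were deleted.

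If $\rho=\rho_c$, first delete a fixed set of $\lfloor\varepsilon N\rfloor$ doctors and apply the previous case. This works for every small $\varepsilon>0$, so $o(n)$ deletions suffice.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have studied general matching games with peer effects among all colleagues, under independent payoffs and with more doctors than seats. At every ratio $\rho>1$ except $\rho_c$, a core stable and renegotiation proof allocation exists with probability bounded away from zero.

The two sides of $\rho_c$ are different. Above it, chain reactions die out, and any two core stable allocations differ by a few small rotations. At $\rho_c$, a market with one core stable allocation typically has very many, while their number in the Poisson market has bounded expectation, so such markets are rare. Below $\rho_c$, a chain reaction that dies out is unlikely to have grown large, nearby allocations are few again, and the core reappears.

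Several questions remain open. We have not determined the limit of $p_n$ for $\rho<\rho_c$, nor whether a core stable allocation can be found efficiently there. Renegotiation proofness comes for free in our model, because payoffs at different profiles are independent. With correlated payoffs or mixed strategies, as in the zero-sum and repeated games of \cite{GL2}, that argument no longer applies, and it would be interesting to know whether the core still reappears.

\end{document}
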